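# SUPERMODULAR DECOMPOSITION ON THE MÖBIUS BAND AND LOWER BOUNDS FOR MAXIMUM WEIGHT CLIQUE IN DISK GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $N$ disks in the plane with weights written in binary, one looks for a heaviest set of pairwise intersecting disks. We prove that it cannot be found in time $N^{o(\log N)}$ unless the Exponential Time Hypothesis (ETH) fails. This holds even for almost equal radii, and also for unit balls in $\mathbb R^3$. Without any complexity assumption, the clique polytopes of such graphs can have extension complexity $N^{\Omega(\log N)}$. The proof uses supermodular decomposition to simulate an arbitrary $(\max,+)$ labeling problem by a submodular one on a grid glued into a Möbius band, and then realizes the latter by disks. The unweighted clique problem is not settled here.

**Introduction.** Shekhovtsov [1] uses two facts about $(\max,+)$ labeling problems. Every edge function splits into a supermodular and a submodular part, and reversing the order of labels at one end of the edge exchanges the two types. The second fact makes submodular problems solvable on bipartite graphs, although they are NP-hard in general. It is natural to ask how much of this survives on graphs that are nearly bipartite.

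We consider an image grid with two opposite sides glued into a Möbius band. Together, the same two facts allow this grid to simulate any labeling problem, at the price of a constant factor in size per simulated object. The problem on this grid turns out to be a special case of maximum weight clique in disk graphs, whose complexity is a long-standing question of computational geometry. This gives superpolynomial lower bounds for the weighted clique problem: conditional ones for algorithms, and an unconditional one for linear programs.

**Problem formulation.** Let $G=(T,E)$ be a graph, whose vertices are called *objects*. Let $K=\{-d,\dots,d\}$, $d\ge1$, be a set of $D=2d+1$ labels. An even number of labels can be made odd by duplicating one of them. The *quality* of a labeling $k\in K^T$ is

$$Q(k)=\sum_{t\in T}q_t(k_t)+\sum_{tt'\in E}g_{tt'}(k_t,k_{t'}),$$

and the $(\max,+)$ problem asks for $\Phi(Q)=\max_k Q(k)$. All weights are integers written in binary. We write $\|g\|$ for the largest absolute value of a term $g$, and $\|Q\|$ for the sum of these norms over all terms of $Q$.

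The *mixed differences* of $g$ are

$$c_{\alpha\beta}=g(\alpha,\beta)+g(\alpha+1,\beta+1)-g(\alpha+1,\beta)-g(\alpha,\beta+1).$$

The function is *supermodular* if all of them are nonnegative, and *submodular* if all are nonpositive. Supermodularity is preserved by sums, by nondecreasing substitutions in the arguments, and by changing the signs of both arguments. Telescoping gives the representation used in [1],

$$g(x,y)=\sum_{-d\le\alpha,\beta<d}c_{\alpha\beta}\,[x\le\alpha]\,[y\le\beta]+g(x,d)+g(d,y)-g(d,d), \tag{1}$$

where $[\cdot]$ is the indicator of a condition.

**Definition 1.** Let $m$ and $n\ge3$ be odd. The *Möbius grid* $\mathcal M(m,n)$ has objects $(i,j)$, with column $1\le i\le n$ and row $1\le j\le m$. It has the usual horizontal and vertical edges, and *seam* edges joining $(n,j)$ to $(1,m+1-j)$. A problem on this graph is *twisted* if its horizontal and vertical edges are supermodular and its seam edges are submodular. It is *diagonal* if, in addition, $c_{\alpha\beta}=0$ for $\alpha\ne\beta$ on every vertical edge.

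Changing the sign of the label in all objects with $i+j$ odd makes every edge of a twisted problem submodular. So twisted problems are exactly the submodular $(\max,+)$ problems on $\mathcal M(m,n)$. The odd cycles of this graph are one-sided curves on the band, so no two of them are disjoint.

With two labels, such a problem becomes a weighted stable set problem after every edge is subdivided twice. It is therefore polynomial, by the result of Artmann, Weismantel and Zenklusen [2] on graphs without two disjoint odd cycles. See [3, 4] for wider classes of graphs.

A *disk graph* is the intersection graph of closed disks in the plane. A *unit ball graph* is the intersection graph of closed unit balls in $\mathbb R^3$. In the *maximum weight clique* problem we are given rational centres and radii, and nonnegative integer weights.

For disks of equal radii the problem is polynomial, by the method of Clark, Colbourn and Johnson [5]. The complexity of maximum clique in general disk graphs has been studied ever since. Bonamy et al. [6] gave approximation schemes and subexponential algorithms for disk graphs and unit ball graphs. They proved NP-hardness for several other classes, including unit balls in $\mathbb R^4$, and left these two open. Keil and Mondal [7] find a maximum clique in time $N^{2\kappa+O(1)}$ when there are $\kappa$ distinct radii. To our knowledge, no superpolynomial lower bound was known for either class, with or without weights. Our bounds are stated in Theorem 3.

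Threshold variables such as those in (1) are standard in reductions to minimum cut [8]. Our placement of centres on regular odd polygons is related to Lovász's construction of self-dual polytopes [9].

**Supermodular decomposition and bridges.** We need the two facts from [1] in the following form.

**Lemma 1 (Decomposition and twisting, [1]).** *Every $g:K^2\to\mathbb Z$ can be written as*

$$g(a,x)=g^+(a,x)+g^-(-a,x),$$

*where $g^+$ and $g^-$ are supermodular and have norms $O(d^2\|g\|)$.*

*Proof.* Take $g^-(a,x)=4\|g\|\,ax$ and $g^+=g+g^-$. The mixed differences of $g^-$ equal $4\|g\|$, and those of $g$ are at least $-4\|g\|$. □

Thus a variable adjacent both to a copy of $a$ and to a copy of $-a$ can interact with $a$ arbitrarily. To bring these copies to every object we have to cross existing edges. The next lemma lets the term $-|x-x'|$ pass over a third variable $y$, with the side effect $2y(x+x')$.

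Every integer $z$ with $|z|\le(D^2-1)/2$ has a unique form $z=Dy+b$ with $y,b\in K$. We call $y=y(z)$ its *major digit* and $b$ its *minor digit*. The function $y(z)$ is odd and nondecreasing.

**Lemma 2 (Bridge).** *The function $e(z,x)=2yx-|x-b|$, where $z=Dy+b$ and $x\in K$, is supermodular. Moreover,*

$$\max_{b\in K}\big(e(Dy+b,x)+e(Dy+b,x')\big)=2y(x+x')-|x-x'|,$$

*and the maximum is attained at $b=x$.*

*Proof.* The increment $e(z,x+1)-e(z,x)$ equals $2y-1$ for $b\le x$ and $2y+1$ for $b>x$. It is nondecreasing in $z$, including at the steps where $y$ grows by one. This proves supermodularity. The second claim is the triangle inequality. □

**Absorbing a free variable.** The construction is iterated in the following intermediate model.

**Definition 2.** A *scheme* is an array of $m$ rows and $n$ columns in which each row is cut into intervals, called *bars*. Each bar is a variable with values in $K$. There may also be *free* variables, which take values in $K$ and lie outside the array. The quality is a sum of terms of the following types, where the integer $M\ge0$ depends on the term:

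- **(S1)** any function of one variable, or of two variables at least one of which is free;
- **(S2)** a supermodular function of two consecutive bars of a row;
- **(S3)** a *bridge* $M\big(2y(x+x')-|x-x'|\big)$ on three consecutive bars $x,y,x'$ of a row;
- **(S4)** a *vertical tie* $-M|x-x'|$ on two bars that lie in adjacent rows and share a column;
- **(S5)** a *seam tie* $-M|x+x'|$, where $x$ is the last bar of some row $j$ and $x'$ is the first bar of row $m+1-j$.

**Lemma 3 (Absorption).** *Let $Q$ be a scheme of size $m\times n$ with a free variable $a$. In polynomial time one can construct a scheme $Q'$ of size $(4m+3)\times(4n+2)$, with the same free variables except $a$, and a map of labelings $k\mapsto k'$, such that*

$$\Phi(Q')=\Phi(Q),\qquad Q'(k')=Q(k),\qquad \|Q'\|=O\big(d^4mn(\|Q\|+1)\big).$$

*The new bars and the map do not depend on the weights of $Q$.*

*Proof.* (1) *The array.* We write in every new cell a symbol of the form $\pm a$ or $\pm x$, where $x$ is an old bar.

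For $1\le j\le m$, row $4j$ is a *main row*. Its first symbol is $-x$, where $x$ is the last bar of old row $m+1-j$. Its second symbol is $a$. The remaining $4n$ cells repeat old row $j$, with every cell taken four times.

For $0\le j\le m$, rows $4j+1,4j+2,4j+3$ form *strip* $j$. Its first two columns carry $a$. They are followed by $n$ tiles, one for each old column $i$:

$$\begin{matrix} x&a_j&a_j&a_j\\ x&a_j&x'&a_j\\ a_j&a_j&x'&a_j\end{matrix}\qquad\qquad a_j=(-1)^ja. \tag{2}$$

Here $x$ and $x'$ are the old bars containing $(i,j)$ and $(i,j+1)$. In strip $0$ the missing $x$ is replaced by $a_j$, and so is the missing $x'$ in strip $m$.

The new bars are the maximal horizontal runs of equal symbols. We put a vertical tie wherever two vertically adjacent cells have equal symbols. We put a seam tie wherever two cells adjacent across the seam have opposite symbols. All these ties get one weight $M^*$, chosen below.

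(2) *All copies of a variable are connected by bars and ties.* The cells of an old bar $x$ in the strips are tied vertically to its run in the main row. A cell with symbol $-x$, if present, is tied to this run across the seam.

The second column carries $a$ throughout. In each tile, the cells with symbol $a_j$ are connected and join the lower left corner to the lower right corner. So they are connected along the whole strip. For even $j$ they meet the second column in the bottom row of the strip. For odd $j$ they reach the last column with symbol $-a$. The seam sends strip rows to strip rows, and these begin with $a,a$, so there is a seam tie to a bar meeting the second column.

Call a labeling *consistent* if all new ties vanish on it. We have shown that consistent labelings are exactly those obtained from an old labeling $k$ by giving each new bar the value of its symbol. This defines $k\mapsto k'$.

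(3) *Terms that need no change.* Old bars that were consecutive remain consecutive in the main rows, so terms (S2) and (S3) can be placed there. A term (S1), other than a term between $a$ and an old bar, is attached to any bars with the required symbols. It remains of type (S1).

(4) *Old ties become bridges.* Let $-M|x-x'|$ be a vertical tie between rows $j$ and $j+1$, and let $i$ be a common column. The middle row of tile (2) contains the consecutive bars $x,a_j,x'$. Put a bridge of weight $M$ on them. To recover the old tie we must add

$$-2Ma_jx-2Ma_jx'. \tag{3}$$

For an old seam tie $-M|x+x'|$, the main row of $x'$ begins with the bars $-x,a,x'$. Put a bridge of weight $M$ on them. Here we must add

$$2Max-2Max'. \tag{4}$$

(5) *Interactions with $a$.* It remains to place the summands of (3) and (4), and the original terms between $a$ and old bars. Each is a function $g(a,x)$ of $a$ and one old bar $x$. If $x$ lies in row $j$, then a copy of $x$ is horizontally adjacent to $a_{j-1}$ in strip $j-1$, and another copy is adjacent to $a_j$ in strip $j$. One of these two symbols is $a$ and the other is $-a$. By Lemma 1, $g$ is realized by two terms of type (S2). Now $Q'(k')=Q(k)$ for all $k$.

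(6) *The weight $M^*$.* Let $W$ be the total norm of the terms placed in steps (3)–(5). Step (4) multiplies norms by $O(d)$ and step (5) by $O(d^2)$, so $W=O(d^3\|Q\|)$. Put $M^*=2W+1$. A consistent labeling has quality at least $-W$, and any other has quality at most $W-M^*<-W$. Hence $\Phi(Q')=\Phi(Q)$. There are $O(mn)$ new ties, each of norm $2dM^*$, which gives the bound on $\|Q'\|$. □

The label set does not grow in Lemma 3. Minor digits are introduced only once, after all free variables have been absorbed.

**Universality of the twisted problem.**

**Theorem 1 (Universality).** *Let $Q$ be any $(\max,+)$ problem with $h$ objects and $D$ labels. Let $m=2\cdot4^h-1$, and let $n>2\cdot4^h$ be odd. In time polynomial in $n$ and the size of $Q$, one can construct a diagonal twisted problem $\hat Q$ on $\mathcal M(m,n)$ with $D^2$ labels and $\Phi(\hat Q)=\Phi(Q)$. Its weights have*

$$O\big(h^2+h\log D+\log n+\log(\|Q\|+2)\big)$$

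*bits. There is a map $k\mapsto\hat k$, independent of the weights of $Q$, with $\hat Q(\hat k)=Q(k)$.*

*Proof.* Regard $Q$ as a scheme of size $1\times1$ with $h$ free variables. Its only bar occurs in no term, and for the map of labelings we give it the value $0$. Apply Lemma 3 $h$ times. We obtain a scheme without free variables, with $m$ rows and $(5\cdot4^h-2)/3$ columns. Each application adds $O(h+\log D)$ bits to the norm. Repeat the last column until there are $n$ columns, which only lengthens the last bars.

Make each cell an object with label $z=Dy+b$. Terms (S1), (S2), (S4) and (S5) become the same functions of major digits, placed on an appropriate object or edge. For a bridge of weight $M$, take the two horizontal edges that leave its middle bar. On each put $Me(z,y(z'))$, where $z$ is the label inside this bar and $z'$ is the label outside. Finally, put $-M^*|z-z'|$ on all horizontal edges inside bars, where $M^*$ is one more than twice the total norm of the other terms.

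Horizontal and vertical edges are supermodular, by Lemma 2 and the monotonicity of $y(z)$. Seam edges are submodular, since $|y(z)+y(z')|=|y(z)-y(-z')|$. The problem is diagonal, because

$$|y(z)-y(z')|=\sum_{u=-d}^{d-1}\big|\,[z\le Du+d]-[z'\le Du+d]\,\big|.$$

By the choice of $M^*$, an optimal labeling is constant on bars. By Lemma 2, the quality of such a labeling is at most the quality of its major digits in the scheme. Equality holds if the minor digit of each bar is the major digit of the preceding bar, and is $0$ for the first bar of a row. This choice defines $\hat k$ and completes the proof. □

**From labelings to cliques.** Consider any diagonal twisted problem $Q$ on $\mathcal M(m,n)$, and denote its label set again by $K=\{-d,\dots,d\}$. Renumber the rows from $-\mu$ to $\mu$, where $m=2\mu+1$.

On the cylinder $\mathbb Z_{2n}\times\mathbb Z$ let $\tau(i,j)=(i+n,-j)$. Extend every labeling to the part $|j|\le\mu$ of the cylinder by

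$$k(\tau v)=-k(v).$$

Each edge of the Möbius grid has two lifts, which are exchanged by $\tau$. Its function is supermodular in the labels of either lift. This includes the seam edges, since $k(n+1,j)=-k(1,-j)$.

Call a square $\{i,i+1\}\times\{j,j+1\}$ *even* if $i$ and $j$ are even. The even squares partition the points of the cylinder. The map $\tau$ changes the parity of the left end of a horizontal edge, because $n$ is odd. It also changes the parity of the lower end of a vertical edge. So exactly one lift of each edge is a side of an even square.

A *test* consists of a side $vv'$ of an even square $\Sigma$, with both ends in rows $|j|\le\mu$, and thresholds $\alpha,\beta\in K$. For vertical sides we require $\alpha=\beta$. A labeling *passes* the test if $k(v)\le\alpha$ and $k(v')\le\beta$. The number of tests is

$$N=mnD^2+(m-1)nD. \tag{5}$$

To a test we associate the affine function $\ell$ on $\Sigma$ with values $\alpha,\beta$ at $v,v'$ and values $\alpha+2d,\beta+2d$ at their respective neighbours on the opposite side. Two tests $(\Sigma,\ell)$ and $(\Sigma',\ell')$ *conflict* if

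$$\ell(v)+\ell'(\tau v)<0\quad\text{for some } v\in\Sigma \text{ with }\tau v\in\Sigma'.$$

Let $\mathcal H(m,n,d)$ be the graph whose vertices are the tests, two of them being adjacent if they do not conflict. This graph does not depend on the weights of $Q$.

**Lemma 4.** *A set of tests is a clique of $\mathcal H(m,n,d)$ if and only if some labeling passes all of them. In polynomial time one can compute an integer $c_0$ and nonnegative integer weights of tests, each $O(\|Q\|)$, such that*

$$Q(k)=c_0+\text{the total weight of the tests passed by }k.$$

*Consequently, the maximum weight of a clique is $\Phi(Q)-c_0$.*

*Proof.* On the side opposite to $vv'$ the function $\ell$ is at least $d$. So a labeling passes a test exactly when $k\le\ell$ at all corners with $|j|\le\mu$, and corners outside these rows cause no conflicts.

For each pair $\{v,\tau v\}$, a set of tests imposes on $k(v)\in K$ integer upper bounds $\ell(v)\ge-d$ and integer lower bounds $-\ell'(\tau v)\le d$. They can be met exactly when no lower bound exceeds an upper bound. Different pairs are independent, and $v,\tau v$ never lie in one square. This proves the first claim.

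Expand each edge function by (1), using the lift that is a side of an even square. The products in (1) are indicators of tests with nonnegative coefficients. On vertical edges only $\alpha=\beta$ occurs, since the problem is diagonal.

Each remaining function of one variable is a constant plus a combination of indicators $[k(v)\le\alpha]$, $-d\le\alpha<d$. A negative coefficient is made positive by the identity

$$[k(v)\le\alpha]=1-[k(\tau v)\le-\alpha-1].$$

Each such indicator is a test on a horizontal side with second threshold $d$. The coefficients are mixed differences or first differences of the terms involved, so the weights are $O(\|Q\|)$. □

**Disks and balls.** We place the centres near a circle. Only almost opposite disks can then be disjoint, and the sign of the gap between them will express the conflict relation.

**Theorem 2 (Realization).** *For every $\varepsilon>0$ there is $B_0$ with the following property. Let $B\ge\max(B_0,m,d)$ be an integer, and let $m$ and $n\ge B^9$ be odd. Then $\mathcal H(m,n,d)$ is both a unit ball graph and a disk graph. The disks have at most $3m$ distinct radii, and the ratio of any two radii is at most $1+\varepsilon$. Both representations have rational coordinates of $O(\log n)$ bits and can be computed in time polynomial in $n$.*

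*Proof.* All constants in $O(\cdot)$ are absolute, and $B$ is sufficiently large. Put

$$\eta=B^{-3},\qquad \lambda=B^{-7},\qquad \omega=\pi/n=O(B^{-9}).$$

(1) *A quadratic expression for conflicts.* Let the square of a test have centre $(X,Y)$, so that $X,Y\in2\mathbb Z+\frac12$. Write

$$\ell(i,j)=s+p(i-X)+q(j-Y).$$

Then $|s|,|p|\le2d$ and $q\in\{0,2d,-2d\}$. Define

$$y=Y-\eta q/4,\qquad \rho=-\tfrac12+\eta\big(s+\tfrac14\big).$$

In particular $|y|\le B$.

Mark the data of a second test by primes. Let $\Delta\in[-n,n]$ be congruent to $X'+n-X$ modulo $2n$, and let $\Gamma=-Y-Y'$. Both are odd integers. The squares $\Sigma$ and $\tau\Sigma'$ share a corner exactly when $|\Delta|=|\Gamma|=1$. This corner is $v=(X+\Delta/2,\,Y+\Gamma/2)$, and $\tau v=(X'-\Delta/2,\,Y'+\Gamma/2)$. In this case the tests conflict exactly when the integer

$$\sigma=\ell(v)+\ell'(\tau v)=s+s'+\Delta(p-p')/2+\Gamma(q+q')/2$$

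is negative.

For $|\Delta|=1$ put

$$\Psi=(y+y')^2+\rho+\rho'+\eta\Delta(p-p')/2 .$$

We have $y+y'=-\Gamma-\eta(q+q')/4$. If $|\Gamma|\ge3$, then $\Psi\ge7$. If $|\Gamma|=1$, expanding the square gives $\Psi=\eta(\sigma+\frac12)+O(B^{-4})$. Therefore, for $|\Delta|=1$,

$$|\Psi|\ge\eta/3,\quad\text{and }\Psi<0\text{ if and only if the tests conflict.} \tag{6}$$

For $|\Delta|\ge3$ there is no conflict.

(2) *Polar coordinates.* Fix $0<\theta\le1$. Assign to a test the point of the plane with polar angle $\omega(X-\theta\eta p/4)$ and with a polar radius $R$ specified below. The angles of two tests differ by $\omega\delta-\pi$ modulo $2\pi$, where $\delta=\Delta+\theta\eta(p-p')/4$. So the distance $L$ between the two points satisfies

$$L^2=(R+R')^2-\omega^2RR'S,\qquad S=\frac4{\omega^2}\sin^2\frac{\omega\delta}2. \tag{7}$$

If $|\Delta|\ge3$, then $2.9\le|\delta|\le n+0.1$, and hence $S\ge8$. If $|\Delta|=1$, then

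$$S=1+\theta\eta\Delta(p-p')/2+O(\theta^2B^{-4}+\omega^2). \tag{8}$$

(3) *Unit balls.* Take $\theta=1$ and

$$R=1-\frac{\omega^2}4\Big(\rho-\frac12+2y^2\Big).$$

Put the centre of the ball above the point just defined, at height $\omega y$. Two balls intersect exactly when $4-L^2-\omega^2(y-y')^2\ge0$. By (7),

$$\frac{4-L^2-\omega^2(y-y')^2}{\omega^2}=(y+y')^2+\rho+\rho'-1+RR'S+O(\omega^2B^4),$$

where $RR'=1+O(\omega^2B^2)$. For $|\Delta|\ge3$ this is at least $5$. For $|\Delta|=1$ it equals $\Psi+O(B^{-4})$ by (8). In view of (6), the balls intersect exactly when the tests do not conflict.

(4) *Disks.* Take $\theta=\lambda^2/4$. Give the disk the radius $r=1+\lambda y$, and let its centre have polar radius

$$R=r-\frac{\omega^2}4\gamma,\qquad \gamma=-\frac12-\frac{\lambda y}2+\frac{\lambda^2y^2}2+\theta\rho .$$

Two disks intersect exactly when $r+r'-L\ge0$. By (7),

$$\frac4{\omega^2}(r+r'-L)=\gamma+\gamma'+SH,\qquad H=\frac{4RR'}{R+R'+L}. \tag{9}$$

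Since $L\le R+R'$, we have $H\ge1-O(B^{-6})$. Also $\gamma+\gamma'=-1+O(B^{-6})$. So (9) is at least $6$ when $|\Delta|\ge3$.

Let $|\Delta|=1$. Then $L=R+R'-O(\omega^2)$, and

$$H=\frac{2rr'}{r+r'}+O(\omega^2)=1+\frac\lambda2(y+y')-\frac{\lambda^2}4(y-y')^2+O(B^{-18}).$$

Together with (8), this gives

$$\gamma+\gamma'+H=\theta\big((y+y')^2+\rho+\rho'\big)+O(B^{-18}),$$

$$(S-1)H=\theta\eta\Delta(p-p')/2+O(B^{-18}).$$

As $\theta=B^{-14}/4$, expression (9) equals $\theta\big(\Psi+O(B^{-4})\big)$. By (6), the disks intersect exactly when the tests do not conflict.

(5) *Radii and rounding.* The radius $r=1+O(B^{-6})$ is rational and depends only on $Y$ and $q$. It therefore takes at most $3m$ values, and their ratios are at most $1+\varepsilon$ for large $B_0$. All inequalities deciding intersection hold with a margin of at least $n^{-O(1)}$. So the centres can be rounded to $O(\log n)$ bits without changing the graph. □

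**Lower bounds.** We use four known results.

- Under ETH, a maximum independent set in a graph with $\nu$ vertices cannot be found in time $2^{o(\nu)}$ [10].
- Deciding whether a graph has a clique of size $h$ is W[1]-hard with parameter $h$ [11].
- The *extension complexity* of a polytope is the least number of facets of a polytope that projects onto it. In positive dimension it equals the nonnegative rank of the facet–vertex slack matrix [12].
- The correlation polytope $\operatorname{conv}\{(b_ib_j)_{i\le j}:b\in\{0,1\}^\nu\}$ has extension complexity at least $1.5^\nu$ [13].

The *clique polytope* of a graph is the convex hull of the indicator vectors of its cliques.

**Theorem 3 (Weighted cliques).** *Fix $\varepsilon>0$. The following hold both for families of $N$ disks whose radii differ by a factor of at most $1+\varepsilon$, and for families of $N$ unit balls in $\mathbb R^3$.*

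*(a) Unless ETH fails, maximum weight clique cannot be solved in time $N^{o(\log N)}$. This holds even when coordinates have $O(\log N)$ bits and weights have $O(\log^2N)$ bits.*

*(b) Unless FPT = W[1], maximum weight clique has no polynomial-time algorithm. For disks it is W[1]-hard when parameterized by the number of distinct radii.*

*(c) For infinitely many $N$ there is such a family whose clique polytope has extension complexity $N^{\Omega(\log N)}$.*

*Proof.* Let $Q$ be any problem with $h$ objects and $D$ labels. Put $m=2\cdot4^h-1$, let $B$ be the least odd integer not below $\max(B_0,m,D^2)$, and put $n=B^9$. Apply Theorem 1, Lemma 4 and Theorem 2 in turn. We obtain a weighted family of disks, or of unit balls, whose maximum clique weight is $\Phi(Q)$ minus a known constant. By (5), its size satisfies

$$4^h\le n\le N\le2^{O(h)}D^{O(1)}.$$

The construction takes time polynomial in $N$ and the size of $Q$.

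(a) Split $h^2$ Boolean variables into $h$ groups of size $h$. Treat each group as an object whose labels are its assignments, with one label duplicated, so that $D=2^h+1$. Every integer quadratic polynomial in these variables is then the quality of a $(\max,+)$ problem, and $N=2^{\Theta(h)}$.

Pad a given graph with isolated vertices until it has $h^2$ vertices, and take the polynomial $\sum_ib_i-\sum_{ij\in E}b_ib_j$. Its maximum is the independence number. The resulting weights have $O(h^2)=O(\log^2N)$ bits. An algorithm with running time $N^{o(\log N)}$ would compute the independence number in time $2^{o(h^2)}$, contradicting ETH.

(b) Given a graph and an integer $h$, take $h$ objects whose labels are the vertices of the graph. Each pair of objects gets quality $1$ if its labels are adjacent vertices, and $0$ otherwise. Then $\Phi(Q)=\binom h2$ exactly when there is a clique of size $h$. The reduction takes time $2^{O(h)}D^{O(1)}$, and the disks have fewer than $6\cdot4^h$ distinct radii. Both claims follow.

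(c) Use the grouping from (a). The graph $\mathcal H$ depends only on $h$ and $\varepsilon$. For $b\in\{0,1\}^{h^2}$, fix a labeling $k$ that encodes $b$, and let $C_b$ be the clique of all tests passed by $\hat k$. By Theorem 1, $C_b$ does not depend on the polynomial.

A facet of the correlation polytope has the form $Q(b)\le\Phi(Q)$ for an integer quadratic polynomial $Q$. Let $w_Q$ be the corresponding weights of tests. Then

$$\Phi(Q)-Q(b)=\max_{C\text{ a clique}}w_Q(C)-w_Q(C_b)\qquad\text{for all }b.$$

The right-hand side is the slack, at the vertex $C_b$, of a valid and tight inequality for the clique polytope. This polytope is full-dimensional, so by LP duality the inequality is a nonnegative combination of its facet inequalities.

Thus the slack matrix of the correlation polytope is obtained from that of the clique polytope by selecting columns and taking nonnegative combinations of rows. These operations do not increase the nonnegative rank. The extension complexity of the clique polytope is therefore at least $1.5^{h^2}=N^{\Omega(\log N)}$. □

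**Corollary 1.** *Consider submodular $(\max,+)$ problems on Möbius grids, with binary-encoded weights and with the label set as part of the input. Under ETH they cannot be solved in time $I^{o(\log I)}$, where $I$ is the length of the input.*

*Proof.* Apply Theorem 1 with $n=2\cdot4^h+1$ to the problems used in (a). The resulting input has length $2^{O(h)}$. □

**Conclusion.** On a Möbius band, a variable and its reversed copy can be brought next to every object. Supermodular decomposition then expresses any interaction with this variable, including the interactions that cancel the side effects of crossings. Under ETH, this shows that the polynomial solvability of submodular problems on bipartite graphs [1] does not extend to Möbius grids. It also shows that the polynomial solvability of weighted clique for equal disks [5] does not extend to almost equal disks or to unit balls.

The weights used in Theorem 3(a) are only bounded by $N^{O(\log N)}$, so replacing each disk by unit-weight copies is not a polynomial reduction. We therefore obtain no lower bound on the running time for the unweighted problem, and we do not prove NP-hardness of the weighted one. Theorem 3 does restrict the possible methods for the unweighted problem. They cannot rely on a polynomial-size LP description of the clique polytope and, unless FPT = W[1], they cannot extend to binary weights in polynomial time.
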